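# One Reliable Bit Against Adaptive Compression: The Round Complexity of Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many rounds nonconvex federated learning (FL) needs when its compressors are chosen adaptively. An adversary who knows the data and the entire past picks each compressor, subject only to contraction by a factor $1-\delta$ in mean square. Each of the $N$ clients may also send $b$ uncompressed bits per round. We prove that the minimax number of rounds for reaching an $\epsilon$-stationary point, over all randomized algorithms and all encodings, is

$$\widetilde\Theta\left(\left(1+\frac1{\delta\sqrt N}+\frac1{\delta(1+Nb/\delta)^{1/4}}\right)\frac{L\Delta}{\epsilon^2}\right),$$

where $L$ is the smoothness constant and $\Delta$ the initial gap. A single reliable bit therefore reduces the factor $1/\delta$ of error feedback by a polynomial amount. It makes compression free, up to logarithms, once $N$ reaches $\delta^{-3}$, and this threshold is sharp. The rate can be attained without knowing $\delta$, $L$ or $\Delta$. For compressors that contract on every call, such as Top-$k$, we give a polynomial-time algorithm that needs no extra bits. It attains the factor $1+1/(\delta\sqrt N)$ of independent unbiased compression, and its iterates do not depend on the adversary at all.

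## 1. Introduction

Compression is a standard way to reduce the cost of distributed training. Much of its theory rests on one abstraction: a compressor is *contractive* if its mean squared error is at most a fraction $1-\delta$ of the squared norm of its input. The abstraction covers biased operators such as Top-$k$, as well as random sparsification and lost messages.

In FL, the compressor need not stay fixed. What gets through can depend on the network, on a client's data, and on the message itself. A guarantee that uses only contraction is attractive because it survives all of these dependencies.

That robustness has appeared to be costly. Error-feedback methods such as EF21 (Richtárik et al., 2021) and SCAFCOM (Huang et al., 2024) need a factor $1/\delta$ more rounds than gradient descent, however many clients take part. With independent unbiased compressors of relative variance $1/\delta$, the factor is only $1+1/(\delta\sqrt N)$ (Gorbunov et al., 2021). Huang et al. (2022) proved a lower bound of order $1/\delta$, but it concerns zero-respecting algorithms and lets the compressors share their randomness.

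Yan, Zhong and Zhang (2026) recently proposed ComParFreFL. Its stepsizes do not involve the compression ratio, so clients can change their compression during training. Its stated round complexity, however, grows with the number of participating clients. This raises the question of what adaptive compression really costs. Can many clients average out errors that an informed adversary chooses?

### 1.1. Main Contributions

We answer this question up to logarithmic factors. The answer depends on a resource that is usually ignored: a short *header* of $b$ bits that bypasses the compressor. Define

$$\Phi:=1+\frac1{\delta\sqrt N}+\frac1{\delta(1+Nb/\delta)^{1/4}}.\tag{1}$$

- We propose **CaliFL** (calibrated FL), which needs $\widetilde{\mathcal O}(\Phi L\Delta/\epsilon^2)$ rounds against every adaptive contractive compressor, with arbitrary data heterogeneity. For $b=1$, this improves on error feedback by the factor $\min\{1/\delta,\sqrt N,(N/\delta)^{1/4}\}$. A parameter-free version has the same rate.

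- We prove a matching lower bound for every $b\ge0$. It covers all randomized algorithms, with arbitrary encodings, unlimited downlink and polynomially many local steps. In particular, the unusual term $\delta^{-3/4}(Nb)^{-1/4}$ is intrinsic.

- We propose **CodeFL** for compressors that contract on every call. It runs in polynomial time, uses no header, and needs $\widetilde{\mathcal O}\big((1+\frac1{\delta\sqrt N})L\Delta/\epsilon^2\big)$ rounds. This holds even if the adversary knows all of the algorithm's coins in advance.

## 2. Federated Learning Against Adaptive Compression

### 2.1. Problem Formulation

A server and $N\ge3$ clients seek a point $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$, where

$$f(\theta):=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad \theta\in\mathbb R^d,\quad d\ge2.$$

Each round has four parts.

1. The server sends any information it likes to each client.
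2. Each client makes at most $K$ gradient queries to its own loss.
3. Each client submits one vector $v\in\mathbb R^d$ to its compressor. The client and the server both see the output $\mathcal C(v)$.
4. Each client sends a header of $b\ge0$ bits, which arrives intact.

We count rounds and treat $K$ as a free parameter. As in Yan et al. (2026), the server starts with the average of the clients' minibatch gradients at the initial point $\theta^0$. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.2. Development of CaliFL

We use two elementary operations.

- To **push** a vector $x$ for $w$ rounds, a client sets $c^0=0$ and $c^t=c^{t-1}+\mathcal C(x-c^{t-1})$. Both ends then know $c^w$. This is error feedback with a fixed target.

- To **sketch** a vector $z$ with $\|z\|\le1$ that lies in a known subspace $V$, the server supplies a standard Gaussian vector $g\in V$. The client draws a bit $\chi\in\{\pm1\}$ with conditional mean $\|z\|\operatorname{sign}\langle g,z\rangle$. The $n$-bit sketch $y$ is the average of $n$ independent copies of $\sqrt{\pi/2}\,\chi g$.

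Each copy has mean $z$ and second moment $\frac\pi2\dim V$. Hence

$$\mathbb Ey=z,\qquad \mathbb E\|y-z\|^2\le\frac{2\dim V}{n}.\tag{2}$$

**Reducing Optimization to Averaging.** Suppose the clients hold vectors $z_i$ in the unit ball, with mean $\bar z$. A *$(\kappa,\Psi)$-averaging scheme* provides, for every integer $w\ge1$, a protocol that uses at most $\kappa w$ rounds and returns $\hat z$ with

$$\mathbb E\|\hat z-\bar z\|\le\Psi/w.$$

Here $\kappa$ is an integer and $\Psi\ge1$. The bound must hold conditionally on the past, even when the protocol's rounds are interleaved with other traffic.

Algorithm 1 turns such a scheme into an optimizer. It writes the gradient as a telescoping sum over the times

$$\tau_l(t):=2^l\max\{0,\lfloor t/2^l\rfloor-1\}.$$

Because the steps are normalized, the gradient difference at level $l$ has norm at most $r_l:=2^{l+1}L\gamma$. It is given the window $w=2^l$, so all levels have the same error bound.

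---

**Algorithm 1** Outer loop of CaliFL and CodeFL

**Require:** $\theta^0$, a budget of $T\ge2$ rounds, and a $(\kappa,\Psi)$-averaging scheme.

Set $H=\lceil\log_2T\rceil$ and $R=\lfloor T/(\kappa H)\rfloor$. If $R=0$, return $\theta^0$. Set $\gamma=\sqrt{\Delta/(LH\Psi R)}$ and $h_0=\dots=h_{H-1}=0$.

**For** $t=0,\dots,R-1$:

1. Client $i$ computes $m_i^t$, the average of $K$ stochastic gradients at $\theta^t$.
2. For each $l<H$ such that $2^l$ divides $t$:
   - If $t>0$, set $h_l$ to $r_l$ times the output of the level-$l$ protocol that has just ended.
   - Start a new level-$l$ protocol with window $2^l$. Its input $z_i$ is the projection of $\big(m_i^t-m_i^{\tau_{l+1}(t+2^l)}\big)/r_l$ onto the unit ball.
3. Advance each of the $H$ running protocols by $\kappa$ rounds.
4. Set $g^t=\frac1N\sum_im_i^0+\sum_lh_l$ and $\theta^{t+1}=\theta^t-\gamma g^t/\|g^t\|$, with $0/0=0$.

**Return** $\hat\theta$ drawn uniformly from $\theta^0,\dots,\theta^{R-1}$.

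---

**Getting a Sketch Through.** A short push recovers only a small fraction of a vector, and the adversary chooses which part. CaliFL therefore pushes a *codeword* that encodes a sketch. A small correlation with the codeword confines it to a short list, and the header tells the server which entry is correct. The adversary can still influence which sketches arrive, but it cannot alter them.

**Removing Selection Bias.** The sketches that arrive are a biased sample, so the server never averages them. It uses them only to find a subspace that nearly contains $\bar z$. It then measures $\bar z$ within that subspace through the headers of *all* clients. A larger subspace misses less of $\bar z$ but takes more bits to measure. Balancing the two gives the fourth root in (1).

---

**Algorithm 2** Averaging protocol of CaliFL, with window $w$

Set $\alpha=1-(1-\delta)^{w/2}$. If $b=0$ or $w>2\ln N/\delta$, push every $z_i$ for $w$ rounds and return the average of the results. Otherwise, if $\alpha<N^{-1/2}$, return $0$.

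In the remaining case, set

$$s=\lfloor36/\alpha\rfloor+1,\qquad n=\max\{1,\lfloor d/s\rfloor-4\},\qquad k=\lceil\sqrt{Nwb}/\alpha\rceil.$$

Fix unit codewords $\phi_a\in\mathbb R^d$, $a\in\{\pm1\}^n$, as in Lemma 1. If $n=1$, any two unit vectors will do.

1. Client $i$ forms an $n$-bit sketch $y_i$ of $z_i$ in $\mathbb R^d$. Let $a_i$ be its bit string.
2. Client $i$ pushes $\phi_{a_i}$ for $w$ rounds, with result $c_i$.
3. Both ends form the list $\mathcal L_i=\{a:\langle\phi_a,c_i\rangle\ge\sqrt\alpha\|c_i\|>0\}$. By header, the client sends the position of $a_i$ in $\mathcal L_i$, or reports that it is absent.
4. Let $Y$ be the matrix whose columns are the decoded sketches. Let $V$ be the span of its top $\min\{k,\operatorname{rank}Y\}$ left singular vectors. The server announces $V$.
5. By header, each client sends a fresh $wb$-bit sketch of the projection $P_Vz_i$ in $V$. Return the average of these sketches.

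---

### 2.3. Comparisons with ComParFreFL

CaliFL takes from ComParFreFL the normalized global step and the use of one compressed vector per client and round. It differs in two ways.

**1) Only the average is tracked.** ComParFreFL keeps a control variate close to each client's momentum and bounds the compression error client by client. That error bound does not decrease with $N$. Over short windows, CaliFL learns little about any one client.

**2) The compressor carries a code.** Ordinary error feedback lets the adversary align the errors of all clients. Coding reduces its power to selection, and the header corrects for selection.

### 2.4. Theoretical Results

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz, and $f(\theta^0)-\inf f\le\Delta$.*

**Assumption 2** (Stochastic Gradient). *Given the past, a query at $\theta$ by client $i$ returns an unbiased estimate of $\nabla f_i(\theta)$ with variance at most $\sigma^2$.*

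**Assumption 3** (Adaptive Contractive Compressor). *Let $0<\delta\le1/2$. Compressor calls are made one after another. Before each call, an adversary chooses the distribution of the output. It knows the losses, the input $v$, and the entire past, including all coins tossed so far. The output is a fresh draw from this distribution, which must satisfy*

$$\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2.$$

This is the $q^2$-contraction of Yan et al. (2026), with $\delta=1-q^2$, imposed conditionally on the past. It includes deterministic compressors and compressors with independent coins. It excludes failures driven by a single coin shared among the clients.

**Theorem 1.** *Under Assumptions 1–3, for every $d$ and every $b\ge0$, CaliFL (Algorithms 1 and 2) uses at most $T$ rounds and satisfies*

$$\mathbb E\|\nabla f(\hat\theta)\|\le C\ln T\left(\ln N\sqrt{\frac{\Phi L\Delta}{T}}+\frac\sigma{\sqrt K}\right).$$

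*Thus $\widetilde{\mathcal O}(\Phi L\Delta/\epsilon^2)$ rounds suffice, with $K=\widetilde{\mathcal O}(1+\sigma^2/\epsilon^2)$.*

**Corollary 1** (Parameter-Free Version). *Suppose in addition that $L,\Delta\in[1/T,T]$ and $\delta T\ge C\ln^4T$. There is an algorithm that is given none of $L,\Delta,\sigma,\delta$ and attains $\mathbb E\|\nabla f(\hat\theta)\|=\widetilde{\mathcal O}\big(\sqrt{\Phi L\Delta/T}+\sigma/\sqrt K\big)$ in $T$ rounds.*

**Theorem 2.** *Let $N\ge C$, $L\Delta/\epsilon^2\ge C\sqrt N$, $K\ge1$, $b\ge0$ and $0<\delta\le1/2$. Put $\Lambda=\ln\frac{NKL\Delta}{\delta\epsilon^2}$. There is a dimension $d$, polynomial in these parameters, with the following property. For every randomized algorithm that uses*

$$T\le\frac c\Lambda\cdot\frac{\Phi L\Delta}{\epsilon^2}$$

*rounds, some losses and compressors satisfying Assumptions 1 and 3 force $\mathbb E\|\nabla f(\hat\theta)\|>\epsilon$. This holds even when queries return exact values and gradients.*

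**Remark 1.** *For $b=0$, we have $\Phi\asymp1/\delta$. For $b=1$ and $1/\delta\le N\le\delta^{-3}$, we have $\Phi\asymp\delta^{-3/4}N^{-1/4}$. Once $b\ge N\delta$, adaptive compression is no more costly than the best known rate for independent unbiased compression. None of these header lengths depends on $d$.*

**Remark 2.** *If only $S$ uniformly sampled clients are active in each round, one full round can be emulated by waiting until every client has been sampled. This takes $\mathcal O(\frac NS\ln N)$ rounds in expectation. The resulting factor is $\widetilde{\mathcal O}(N\Phi/S)$, compared with $N/(S\delta)$ for SCAFCOM. We do not claim that it is tight.*

**Proof Sketch.** For Theorem 1, a martingale argument produces weights, supported on the decoded clients, under which the sketches estimate $\bar z$ without bias. The server cannot compute these weights, but their existence forces $\bar z$ to lie near $V$.

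For Theorem 2, the algorithm must find a sequence of hidden directions in $\mathbb R^k$. Each appears as a shift of size about $k^{-1/2}$ in the clients' gradients. For about $1/\delta$ rounds, the adversary can conceal such a shift by delivering only messages from clients who carry no signal. Finding it through the headers takes about $k^2$ bits, while only $Nb/\delta$ are available. Taking $k\approx\sqrt{Nb/\delta}$ gives the last term of (1).

## 3. Efficient FL Under Sure Contraction

The compressors in Theorem 2 are usually silent. Operators such as Top-$k$ instead contract on every call. They supply a reliable bit themselves, because the sign of the input $\pm e_1$ always survives. They also let every sketch be decoded, so no calibration is needed.

The remaining obstacle is computation, since Algorithm 2 searches an exponentially large codebook. Algorithm 3 uses a small one. The client sees the server's short lists and only has to point to the correct entries. These pointers are half as long as the message, so they can be sent recursively.

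The resulting code has rate of order $(\delta w)^2$, well below the rate $\delta w$ of Algorithm 2. Algorithm 1 tolerates exactly this loss. By (2), the averaging error is of order $1/(\delta w\sqrt N)$, which has the required form $\Psi/w$.

---

**Algorithm 3** Exact transmission in CodeFL, with window $w$

Set $\alpha=\min\{1,\delta w\}/3$ and $m=\lceil\log_2d\rceil$. Let $\mathbb F$ be the field with $4^m$ elements. Set

$$s=\lfloor144/\alpha\rfloor+1,\qquad D=\lceil s\ln(9|\mathbb F|)\rceil,\qquad B=\lfloor d/D\rfloor.$$

Fix a table of unit vectors $\phi_a\in\mathbb R^D$, $a\in\mathbb F$, as in Lemma 1. The message consists of $r=\max\{1,\lfloor\alpha B/4\rfloor\}$ elements of $\mathbb F$.

**While** $r>1$:

1. Read the message as a polynomial of degree less than $r$. Let $a_1,\dots,a_B$ be its values at $B$ fixed distinct points.
2. Push $B^{-1/2}(\phi_{a_1},\dots,\phi_{a_B},0)$ for $w$ rounds. Let $c_j$ be the $j$-th block of the result.
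3. Both ends list all pairs $(j,a)$ with $\langle\phi_a,c_j\rangle>\frac12\sqrt\alpha\|c_j\|$.
4. The client picks $r$ listed pairs of the form $(j,a_j)$. Their positions in the list, at $m$ bits each, become the new message. Set $r\leftarrow\lceil r/2\rceil$.

Send the last $2m$ bits one at a time as $\pm e_1$. The server recovers the earlier messages in reverse order by interpolation.

---

CodeFL is Algorithm 1 with the following averaging scheme. For $w\le C\ln(dN)/\delta$, each client sends a sketch of $z_i$ by Algorithm 3. For larger $w$, it sends a coordinatewise rounding of $z_i$ by repeated runs with window $\lceil1/\delta\rceil$. The server averages what it decodes.

### 3.1. Theoretical Results

**Assumption 4** (Sure Contraction). *Whenever $\|v\|\le1$, the output is an arbitrary vector with*

$$\|\mathcal C(v)-v\|^2\le\max\{(1-\delta)\|v\|^2,\ 1/4\}.$$

Every compressor that contracts on each call satisfies Assumption 4. So do quantizers with finitely many outputs, which rules out hiding information in very large or very small magnitudes.

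**Theorem 3.** *Under Assumptions 1, 2 and 4, and with $b=0$, CodeFL uses at most $T$ rounds and satisfies*

$$\mathbb E\|\nabla f(\hat\theta)\|\le C\ln T\left(\ln(dN)\sqrt{\Big(1+\frac1{\delta\sqrt N}\Big)\frac{L\Delta}T}+\frac\sigma{\sqrt K}\right).$$

*For fixed coins and samples, its iterates are the same for all admissible compressors. It uses a number of arithmetic operations polynomial in $d,N,K,T$. Its tables are fixed once, and uniformly random sign tables are valid with probability at least $1-1/d$.*

**Remark 3.** *In a nonconvex problem, a compressor might hope to steer training toward a stationary point of its choice. Against CodeFL, it cannot change a single iterate.*

### 3.2. Comparisons with Existing Compressed FL Approaches

Table 1 compares round complexities under full participation with large $K$.

*Table 1. The factor multiplying $\epsilon^{-2}$ in the number of rounds. Logarithms and $L,\Delta,\sigma$ are omitted.*

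| Result | Compressors | Header | Factor |
|---|---|---|---|
| EF21, SCAFCOM | contractive | none | $1/\delta$ |
| ComParFreFL | contractive | none | $N/\delta^2$ |
| MARINA (Gorbunov et al., 2021) | independent, unbiased | none | $1+1/(\delta\sqrt N)$ |
| Lower bound for zero-respecting methods (Huang et al., 2022) | contractive, possibly correlated | none | $1/\delta$ |
| **CaliFL, and lower bound for all algorithms** | adaptive, contractive in mean square | $b$ bits | $\Phi$ |
| **CodeFL** | adaptive, surely contractive | none | $1+1/(\delta\sqrt N)$ |

Standard analyses of error feedback treat contraction in mean square and contraction on every call alike. Theorems 2 and 3 show that their complexities differ by a polynomial factor.

## 4. Conclusions

The price of adaptive contractive compression is the factor $\Phi$, up to logarithms. Many clients can average out adversarial errors as soon as each has one reliable bit per round. If the compressor contracts on every call, the rate of unbiased compression is attainable in polynomial time.

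Our results concern uplink rounds. We have not optimized the number of samples or the downlink, and we report no experiments. Two questions remain open here: a polynomial-time version of Theorem 1, and a matching lower bound under Assumption 4.

## References

- Agarwal, Sahai, Mitter. Coding into a source: a direct inverse rate-distortion theorem. Allerton, 2006.
- Ahlswede. Channels with arbitrarily varying channel probability functions in the presence of noiseless feedback. *Z. Wahrsch. Verw. Gebiete*, 1973.
- Aras, Lee, Pananjady, Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
- Attia, Koren. How free is parameter-free stochastic optimization? ICML, 2024.
- Baraniuk, Davenport, DeVore, Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- Barnes, Han, Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
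- Blum, Spencer. Coloring random and semi-random $k$-colorable graphs. *J. Algorithms*, 1995.
- Carmon, Duchi, Hinder, Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- Condat, Yi, Richtárik. EF-BV. NeurIPS, 2022. arXiv:2205.04180.
- Cutkosky, Mehta. Momentum improves normalized SGD. ICML, 2020.
- Gorbunov, Burlachenko, Li, Richtárik. MARINA: faster non-convex distributed learning with compression. ICML, 2021.
- Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Guruswami, Håstad, Sudan, Zuckerman. Combinatorial bounds for list decoding. *IEEE Trans. Inf. Theory*, 2002.
- Horváth, Richtárik. A better alternative to error feedback for communication-efficient distributed learning. ICLR, 2021.
- Huang, Chen, Yin, Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.
- Huang, Li, Li. Stochastic controlled averaging for federated learning with communication compression. ICLR, 2024.
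- Lomnitz, Feder. Communication over individual channels. *IEEE Trans. Inf. Theory*, 2011.
- Richtárik, Sokolov, Fatkhullin. EF21: a new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.
- Vargaftik et al. DRIVE: one-bit distributed mean estimation. NeurIPS, 2021.
- Xiang, Ioannidis, Yeh, Joe-Wong, Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. NeurIPS, 2024.
- Yan, Zhong, Zhang. Robust federated learning against adaptive compression. ICML, 2026.
- Zhou, Xu, Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

# A. Related Work

**Biased Compression.** Earlier ways to benefit from many clients use more than contraction. Condat et al. (2022) assume separate bounds on bias and variance. Horváth and Richtárik (2021) add a second, unbiased compressor. A random rotation can remove bias (Vargaftik et al., 2021), provided the compressor does not know the rotation. Our adversary knows it. Repeated compression of a residual is used by Huang et al. (2022).

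**Normalization and Variance Reduction.** The descent inequality for normalized steps is due to Cutkosky and Mehta (2020). Gradient differences at several time scales appear in Zhou et al. (2018). Corollary 1 uses grid search with validation, as in Attia and Koren (2024).

**Coding.** Agarwal et al. (2006) and Lomnitz and Feder (2011) showed that a guarantee on distortion or correlation permits reliable communication, using random codes. The concatenated code in Algorithm 3 follows Guruswami et al. (2002). Shrinking a list through feedback goes back to Ahlswede (1973). Lemma 1 is the standard upper restricted isometry bound (Baraniuk et al., 2008).

**Lower Bounds.** Our hard function is a chain in the style of Carmon et al. (2020). Its adversary is semi-random in the sense of Blum and Spencer (1995), and resembles the unknown client availability studied by Xiang et al. (2024). Lemma 7 combines the Fisher information method of Barnes et al. (2020) with the log-Sobolev argument of Aras et al. (2019).

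# B. Proof of Theorem 1

We show that Algorithm 2 is a $(\kappa,\Psi)$-averaging scheme with $\kappa=\mathcal O(\ln N)$ and $\Psi=C\Phi\ln N$. Lemma 3 then gives the theorem. All expectations are conditional on the past at the start of the protocol.

**Plain pushes.** By Assumption 3, pushing the $z_i$ gives expected error at most $e^{-\delta w/2}$. If $b=0$, then $we^{-\delta w/2}\le1/\delta\le\Phi$. If $w>2\ln N/\delta$, monotonicity gives $we^{-\delta w/2}\le2\ln N/(\delta N)\le2\Phi\ln N$.

**The remaining windows.** We prove that

$$\mathbb E\|\hat z-\bar z\|\le C\left(\frac1{\alpha\sqrt N}+\frac1{\sqrt\alpha\,(Nwb)^{1/4}}\right).\tag{3}$$

This is immediate if $\alpha<N^{-1/2}$, so assume otherwise.

If $n>1$, then $s\ln(9\cdot2^n)\le s(n+4)\le d$, so Lemma 1 supplies the codewords. A list with $s$ entries would give $s\alpha\le36$, which is false. Hence $|\mathcal L_i|<s$, and this also holds when $n=1$. A position therefore takes $\mathcal O(\ln N)$ bits, and the protocol uses $2w+\mathcal O(\ln N)$ rounds.

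Since $d/n\le6s$, equation (2) gives $\mathbb E\|y_i\|^2\le C/\alpha$.

For any unit vector $x$ and any vector $c$,

$$\|x-c\|^2\le1-\alpha\quad\Longrightarrow\quad \langle x,c\rangle\ge\tfrac12(\alpha+\|c\|^2)\ge\sqrt\alpha\|c\|>0.\tag{4}$$

Let $\lambda=(\lambda_i)$ be the weights of Lemma 2, applied conditionally on the sketches. By (4), $\lambda_i=0$ unless client $i$ is decoded. Put $\tilde z=\frac1N\sum_i\lambda_iy_i$.

The $y_i$ are independent with means $z_i$. By Lemma 2, the vectors $\lambda_iy_i-z_i$ are therefore centered and uncorrelated. Thus

$$\mathbb E\|\tilde z-\bar z\|^2\le\frac1{N^2}\sum_i\mathbb E\big[\lambda_i^2\|y_i\|^2\big]\le\frac C{\alpha^2N}.$$

The choice of $V$ gives $\|(I-P_V)Y\|_{\rm op}^2\le\|Y\|_F^2/k\le\sum_i\|y_i\|^2/k$. By Cauchy–Schwarz,

$$\mathbb E\|(I-P_V)\tilde z\|\le\frac1{N\sqrt k}\Big(\mathbb E\|\lambda\|^2\cdot\mathbb E\sum_i\|y_i\|^2\Big)^{1/2}\le\frac C{\alpha\sqrt k}.$$

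The final sketches use fresh coins, so (2) gives $\mathbb E\|\hat z-P_V\bar z\|\le\sqrt{2k/(Nwb)}$. Adding the three errors and substituting $k$ proves (3).

Finally, $\alpha\ge\min\{1,\delta w\}/3$. For $w\le1/\delta$, the right side of (3) multiplied by $w$ is at most

$$C\left(\frac1{\delta\sqrt N}+\frac{w^{1/4}}{\sqrt\delta\,(Nb)^{1/4}}\right)\le C\Phi.$$

For $1/\delta<w\le2\ln N/\delta$, it is at most $C\big(w/\sqrt N+w^{3/4}(Nb)^{-1/4}\big)\le C\Phi\ln N$. ∎

### B.1. Proof of Technical Lemmas

**Lemma 1.** *Let $D\ge s\ln(9M)$, and draw $\phi_1,\dots,\phi_M$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. With probability at least $1-e^{-D}$,*

$$\sum_{a\in I}\langle\phi_a,y\rangle^2\le36\|y\|^2\qquad\text{for all }y\in\mathbb R^D\text{ and all }|I|\le s.$$

*Proof.* It suffices to treat $|I|=\min\{s,M\}$. Let $A$ be the matrix with columns $\phi_a$, $a\in I$. The two unit spheres have $\frac14$-nets of sizes at most $9^D$ and $9^s$, and $\|A\|_{\rm op}\le2\max x^\top Ax'$ over these nets. Hoeffding's inequality gives $\Pr(x^\top Ax'>3)\le e^{-9D/2}$. The total failure probability is at most $9^D(9M)^se^{-9D/2}\le e^{-D}$. ∎

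**Lemma 2.** *Suppose each client $i$ pushes a fixed unit vector $x_i$ for $w$ rounds, with result $c_i$. Let $\alpha=1-(1-\delta)^{w/2}$. Under Assumption 3, there are random weights $\lambda_i\ge0$ such that $\lambda_i=0$ unless $\|x_i-c_i\|^2\le1-\alpha$, and*

$$\mathbb E\lambda_i=1,\qquad\mathbb E\lambda_i^2\le1/\alpha,\qquad\mathbb E\lambda_i\lambda_j=1\quad(i\ne j).$$

*Proof.* Let $X_{i,t}$ be the squared residual of client $i$ after its $t$-th call. Let $\mathbb E_{i,t}$ denote expectation given everything before that call. Define

$$\pi_{i,t}=\big(1-(1-\delta)^{w/2-t}X_{i,t}\big)_+\in[0,1].$$

Then $\pi_{i,0}=\alpha$, and $\pi_{i,w}>0$ implies $X_{i,w}<1-\alpha$. Assumption 3 and Jensen's inequality give $\mathbb E_{i,t}\pi_{i,t}\ge\pi_{i,t-1}$. Set

$$\lambda_{i,0}=1,\qquad\lambda_{i,t}=\lambda_{i,t-1}\frac{\pi_{i,t}}{\mathbb E_{i,t}\pi_{i,t}}.$$

By induction, $\lambda_{i,t}\le\pi_{i,t}/\alpha$. If the denominator vanishes, then $\pi_{i,t-1}=\lambda_{i,t-1}=0$, and we set $\lambda_{i,t}=0$.

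Each call changes at most one weight and preserves its conditional mean. Hence each weight, and each product of two distinct weights, is a martingale along the sequence of all calls. Take $\lambda_i=\lambda_{i,w}$, and use $\lambda_i^2\le\lambda_i/\alpha$. ∎

**Lemma 3.** *Under Assumptions 1 and 2, Algorithm 1 with a $(\kappa,\Psi)$-averaging scheme uses at most $T$ rounds and satisfies*

$$\mathbb E\|\nabla f(\hat\theta)\|\le12H\sqrt{\kappa\Psi L\Delta/T}+6H\sigma/\sqrt K.$$

*Proof.* If $R=0$, use $\|\nabla f(\theta^0)\|^2\le2L\Delta$ and $T<\kappa H$. Otherwise $R\ge T/(2\kappa H)$, and the algorithm uses $\kappa HR\le T$ rounds.

Write $\bar m^t=\frac1N\sum_im_i^t$. On each interval $[j2^l,(j+1)2^l)$, both $\tau_l$ and $\tau_{l+1}$ are constant, and $0\le\tau_l-\tau_{l+1}\le2^{l+1}$. At step $t$, the vector $h_l$ is an estimate of $\bar m^{\tau_l(t)}-\bar m^{\tau_{l+1}(t)}$. For $t<2^l$, both the estimate and this difference are zero.

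The corresponding difference of true gradients has norm at most $r_l$ at every client. Projection onto the ball of radius $r_l$ therefore moves the stochastic difference by at most the norm of its noise. That norm has mean at most $2\sigma/\sqrt K$. Hence

$$\mathbb E\big\|h_l-(\bar m^{\tau_l(t)}-\bar m^{\tau_{l+1}(t)})\big\|\le2\Psi L\gamma+2\sigma/\sqrt K.$$

Since $\tau_H(t)=0$ and $\tau_0(t)=\max\{0,t-1\}$, summing over $l$ gives

$$\mathbb E\|g^t-\nabla f(\theta^t)\|\le(2H\Psi+1)L\gamma+(2H+1)\sigma/\sqrt K.$$

Smoothness and the triangle inequality give

$$f(\theta^{t+1})\le f(\theta^t)-\gamma\|\nabla f(\theta^t)\|+2\gamma\|g^t-\nabla f(\theta^t)\|+L\gamma^2/2.$$

Summing over $t$ yields $\mathbb E\|\nabla f(\hat\theta)\|\le\frac\Delta{\gamma R}+7H\Psi L\gamma+6H\sigma/\sqrt K$. Substituting $\gamma$ completes the proof. ∎

### B.2. Proof of Corollary 1

Consider all triples of powers of two with $\hat L,\hat\Delta\in[1/T,2T]$ and $\hat\delta\in[1/(2T),1/2]$. There are $P=\mathcal O(\ln^3T)$ of them. Run CaliFL with each triple for $T'=\lfloor T/(2P)\rfloor$ rounds. One triple has $\hat L\in[L,2L]$, $\hat\Delta\in[\Delta,2\Delta]$ and $\hat\delta\in[\delta/2,\delta]$, and Theorem 1 applies to that run.

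Because steps are normalized, every run returns a point within distance $2T^2$ of $\theta^0$. At each returned point, every client computes a fresh minibatch gradient, subtracts its initial one, and pushes the difference for $T'$ rounds. The server obtains an estimate of $\nabla f$ at that point with expected error at most

$$e^{-\delta T'/2}\big(2T^3+2\sigma/\sqrt K\big)+\sigma/\sqrt K\le T^{-2}+3\sigma/\sqrt K.$$

Return the point whose estimate has the smallest norm. Compared with the good run, this loses at most twice the sum of the $P$ errors. The claim follows because $T^{-2}\le\sqrt{L\Delta/T}$. ∎

# C. Proof of Theorem 2

**Parameters.** Let $c_0$ be a sufficiently small absolute constant, and let $c_1=c_0/128^2$. The construction has a signal size $\mu$, a stage length $w$ and a block dimension $k$. We use three settings.

| Case | $\mu$ | $w$ | $k$ |
|---|---|---|---|
| I | $1/64$ | $1$ | $\lceil\Lambda/c_0\rceil$ |
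| II | $128/\sqrt N$ | $\lfloor c_1/\delta\rfloor$ | $\lceil(wb+\Lambda)/c_1\rceil$ |
| III | $c_0/\sqrt{k\Lambda}$ | $\lfloor c_1/\delta\rfloor$ | $\lceil(\sqrt{Nwb}+\Lambda)/c_0\rceil$ |

We use Cases II and III only if $\delta\le c_1$; otherwise $\Phi=\mathcal O(1)$. We use Case III only if its $\mu$ is at least $128/\sqrt N$; otherwise Case II has a larger value of $w\mu$. Some usable case therefore satisfies

$$w\mu\ge c\Phi/\Lambda,\tag{5}$$

and we fix such a case. It has $128/\sqrt N\le\mu\le1/64$ and $k\ge\Lambda/c_0$. In Case III we also have $N\ge k\ge\sqrt{Nwb}$, so $wb\le\sqrt{Nwb}$. Consequently, in Cases II and III,

$$wb+\Lambda\le c_0k,\qquad\mu^2Nwb\le c_0k.\tag{6}$$

**The losses.** The instance has $J$ independent *links*. For link $j$, draw $v_j\sim\mathcal N(0,I_k/k)$, and label each client *informative* or *decoy*. In Cases I and II, all clients are informative. In Case III, the labels are independent fair coins. Independently over clients, draw

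$$a_{ij}\sim\begin{cases}\mathcal N(\mu v_j,I_k/k)&\text{if }i\text{ is informative for link }j,\\ \mathcal N(0,I_k/k)&\text{if }i\text{ is a decoy for link }j.\end{cases}$$

Let $\psi(z)=z/\sqrt{1+\|z\|^2}$. Fix a smooth nondecreasing function $G$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. For $x=(x_1,\dots,x_J)\in(\mathbb R^k)^J$, put $y_j=\langle v_j,\psi(x_j)\rangle$ and $y_0=1$. Define

$$F_i(x)=-\sum_{j=1}^JG(y_{j-1})\big(4\mu+\langle a_{ij},\psi(x_j)\rangle\big)+\frac\nu2\|x\|^2,\qquad\nu=\frac\mu{320},$$

and $F=\frac1N\sum_iF_i$.

Say that $x$ *hits* link $j$ if $y_j>1/16$. Let $F_i^{\le j}$ be $F_i$ with the sum restricted to its first $j$ terms. It depends only on $v_1,\dots,v_{j-1}$ and $a_{i1},\dots,a_{ij}$. It has the same value and gradient as $F_i$ at every point that hits no link $j'\ge j$.

Call the instance $(v,a)$ *good* if, for all $i$ and $j$:

- $1/2\le\|v_j\|\le2$ and $\|a_{ij}\|\le2$;
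- $\bar a_j:=\frac1N\sum_ia_{ij}$ is within $\mu/64$ of $\beta_j\mu v_j$ for some $\beta_j\in[1/4,1]$;
- in Case III, the likelihood ratio $\rho_{ij}:=\exp\big(k\mu\langle a_{ij},v_j\rangle-k\mu^2\|v_j\|^2/2\big)$ is at most $2$.

With the absolute constant $\ell_0$ from Lemma 4, set

$$\theta^0=0,\qquad f_i(\theta)=\frac{L\xi^2}{\ell_0}F_i(\theta/\xi),\qquad\xi=\frac{5120\,\ell_0\epsilon}{L\mu}.$$

Let $J=2Q+2$ be the largest even integer with $7\mu JL\xi^2/\ell_0\le\Delta$. The hypothesis $L\Delta/\epsilon^2\ge C\sqrt N$ ensures that $Q\ge1$ and $Q\ge c\mu L\Delta/\epsilon^2$. Also, $J\le L\Delta/\epsilon^2$.

By Lemma 4, a good instance satisfies Assumption 1. Moreover, $\|\nabla f(\theta)\|\ge4\epsilon$ unless $\theta/\xi$ hits link $J$. We work in the variable $x=\theta/\xi$. By (5), it suffices to rule out algorithms with $T\le Qw/2$.

**The compressors.** Each call either delivers its input or returns $0$. Time is divided into stages $s=1,\dots,Q$. Stage $s$ ends after $w$ rounds, or at the end of the first round in which a query hits link $2s$, whichever comes first. During stage $s$:

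- in Case I, every call delivers;
- in Case II, each call delivers independently with probability $\delta$;
- in Case III, each call by a decoy of link $2s$ delivers independently with probability $5\delta$, and all other calls return $0$.

After stage $Q$, every call delivers. By Lemma 5, for each good instance, the conditional law of this process is produced by an adversary that obeys Assumption 3.

**The ideal run.** Consider the run in which queries during stage $s$ are answered by $F_i^{\le2s+1}$, and queries after stage $Q$ by $F_i^{\le J-1}$. If necessary, pad the algorithm with idle rounds so that all stages take place. The free gradients at $0$ depend only on link $1$. Call a query in stage $s$ *illegal* if it hits some link $j\ge2s+1$.

A query in stage $s$ is independent of $v_j$ for every $j>2s+1$. Now consider $j=2s+1$. No query hit link $2s$ in an earlier round of this stage, so no earlier message depends on link $2s+1$. A query of client $i$ therefore depends on that link only through $a_{i,2s+1}$. The output is independent of $v_J$.

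Apply Lemma 6 and a union bound over at most $NKwQJ+1\le2e^{2\Lambda}$ events. With probability at least $0.9$, no query is illegal and the output does not hit link $J$.

Each stage is shorter than $w$ with probability at most $0.1$. This is trivial in Case I and follows from Lemma 7 otherwise. By Markov's inequality, with probability at least $0.8$, at least $Q/2$ stages have length $w$. In that event, all $T$ rounds fall within the $Q$ stages. By Lemma 5, the instance is good with probability at least $0.9$.

All three events hold together with probability at least $0.6$. The real run then coincides with the ideal run, and $\|\nabla f(\hat\theta)\|\ge4\epsilon$. By averaging, some good instance has $\mathbb E\|\nabla f(\hat\theta)\|\ge2.4\epsilon$. ∎

### C.1. Proof of Technical Lemmas

**Lemma 4.** *For a good instance:*

i) *each $F_i$ is $\ell_0$-smooth, for an absolute constant $\ell_0\ge1$;*

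ii) $F(0)-\inf F\le7\mu J$;

iii) *$\|\nabla F(x)\|\ge\mu/1280$ whenever $x$ does not hit link $J$.*

*Proof.* i) The map $\psi$ and its first two derivatives are bounded in operator norm, independently of $k$. Each summand therefore has a bounded Hessian, and it involves at most two consecutive blocks. The odd summands involve disjoint blocks, and so do the even ones.

ii) Since $\|\bar a_j\|\le3\mu$, we have $4\mu+\langle\bar a_j,\psi(x_j)\rangle\in[\mu,7\mu]$. Hence $F(0)\le0$ and $F\ge-7\mu J$.

iii) Let $j$ be the first index with $y_j<1/8$, so that $G(y_{j-1})=1$. Write $\psi=\psi(x_j)$ and $h=\sqrt{1+\|x_j\|^2}$. Then

$$\nabla_{x_j}F=-h^{-1}(I-\psi\psi^\top)u+\nu h\psi,\qquad u=\bar a_j+\lambda v_j,$$

where $\lambda\ge0$ comes from differentiating $G(y_j)$ in the next summand, and $\lambda=0$ if $j=J$.

The vector $u$ is within $\mu/64$ of a positive multiple of $v_j$ that has norm at least $\mu/8$. Hence $\|u\|\ge\mu/10$, and $\hat u=u/\|u\|$ is within $1/4$ of $v_j/\|v_j\|$. It follows that $p:=\langle\psi,\hat u\rangle\le1/2$. Using $\|\psi\|^2=1-h^{-2}$,

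$$\langle\nabla_{x_j}F,\psi-\hat u\rangle=\frac{\|u\|}h\Big(1-p^2-\frac p{h^2}\Big)+\nu\Big(h(1-p)-\frac1h\Big).$$

The first parenthesis is at least $1/4$ if $p\ge0$, and at least $1-\|\psi\|^2=h^{-2}$ if $p<0$. The whole expression is therefore at least

$$\frac\mu{40h^3}+\nu\Big(\frac h2-\frac1h\Big).$$

For $h\ge2$, this is at least $\nu/2$. For $1\le h\le2$, it is at least $\mu/320-\nu/2=\nu/2$. Since $\|\psi-\hat u\|\le2$, we obtain $\|\nabla F\|\ge\nu/4$. ∎

**Lemma 5.** *The instance is good with probability at least $0.9$. Given a good instance and the past of the run, but not the labels, each call delivers with probability at least $\delta$.*

*Proof.* We have $\bar a_j=\beta_j\mu v_j+e_j$, where $\beta_j$ is the fraction of informative clients and $e_j\sim\mathcal N(0,I_k/(kN))$. By Gaussian concentration, each of the bounds

$$1/2\le\|v_j\|\le2,\qquad\|a_{ij}\|\le2,\qquad\|e_j\|\le2/\sqrt N\le\mu/64$$

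fails with probability at most $2e^{-ck}$.

In Case III, $\Pr(\beta_j<1/4)\le e^{-N/8}\le e^{-k/8}$. Given $v_j$ and the label, $\ln\rho_{ij}$ is Gaussian with variance $\omega=k\mu^2\|v_j\|^2$ and mean $\pm\omega/2$. When $\|v_j\|\le2$, we have $\omega\le4c_0^2/\Lambda$, so $\Pr(\rho_{ij}>2)\le e^{-\Lambda/(32c_0^2)}$. There are at most $5NJ\le5e^\Lambda$ events in all, and a union bound proves the first claim.

The second claim needs proof only in Case III. Given the instance, the labels are independent, and client $i$ is a decoy for link $j$ with probability $1/(1+\rho_{ij})$. Given the instance, its label for link $2s$ affects the run only through its own deliveries in stage $s$.

After a delivery in that stage, its conditional delivery probability is $5\delta$. After $t<w$ silent calls, it is

$$5\delta\,\frac{(1-5\delta)^t}{(1-5\delta)^t+\rho_{i,2s}}\ge5\delta\cdot\frac{1/2}{5/2}=\delta,$$

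because $5\delta w\le1/2$. An adversary that delivers with these conditional probabilities reproduces the law of the run and satisfies Assumption 3. ∎

**Lemma 6.** *Let $x$ be a function of $a_{ij}$ and of variables independent of link $j$. Then $x$ hits link $j$ with probability at most $2e^{-k/2048}$, under either label.*

*Proof.* Condition on the label and on the other variables. For a decoy, $v_j$ is independent of $x$. For an informative client, the law of $v_j$ given $a_{ij}$ is Gaussian, with mean $\mu a_{ij}/(1+\mu^2)$ and covariance at most $I_k/k$.

Thus, when $\|a_{ij}\|\le2$, the variable $y_j$ is conditionally Gaussian with mean at most $1/32$ and variance at most $1/k$. It exceeds $1/16$ with probability at most $e^{-k/2048}$. Finally, $\Pr(\|a_{ij}\|>2)\le e^{-k/4}$. ∎

**Lemma 7.** *In Cases II and III, the probability that a query hits link $2s$ during stage $s$ of the ideal run is at most $0.1$.*

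*Proof.* Condition on the earlier links, the algorithm's coins, all labels and all delivery coins. This fixes the run before stage $s$. Write $v=v_{2s}$ and $a_i=a_{i,2s}$.

Run the stage for all $w$ rounds, answering queries by $F_i^{\le2s}$. This run makes the same queries as the ideal run up to and including the first hit, so it suffices to analyze it. It depends on $v$ only through the $a_i$.

In Case II, let $Z$ be the set of clients with a delivery in these $w$ rounds. In Case III, let $Z$ be the set of decoys. Let $n_Z$ be the number of informative clients in $Z$. Averaging over the delivery coins gives $\mu^2\mathbb En_Z\le\mu^2N\delta w\le c_0$ in Case II, and $n_Z=0$ in Case III.

Let $\Pi$ consist of the headers of the clients outside $Z$, and put $W=(a_Z,\Pi)$. Clients outside $Z$ are informative and communicate only through their headers. Three facts follow.

- Everything known to the server, or to a client in $Z$, is a function of $W$.
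- The queries of a client $i\notin Z$ are functions of $(W,a_i)$.
- Given $a_Z$, each value of $\Pi$ corresponds to a product set of the remaining data.

*Step 1: $W$ carries little information about $v$.* Put $\zeta=\sqrt k\,v$, and put $g_i=\sqrt k(a_i-\mu v)$ for informative $i$. These are independent standard Gaussian vectors.

The Gaussian log-Sobolev inequality (Gross, 1975) states that a law with density $\varrho$ relative to the standard Gaussian has relative entropy at most $\frac12\mathbb E\|\nabla\ln\varrho\|^2$, with the expectation taken under that law. Applying it to the posterior of $\zeta$ gives

$$I(v;W)\le\tfrac12\,\mathbb E\|\nabla_\zeta\ln p(W\mid\zeta)\|^2=\frac{\mu^2}2\,\mathbb E\Big\|\sum_{i\text{ informative}}\mathbb E[g_i\mid W,\zeta]\Big\|^2.$$

By the product structure, the $g_i$ are independent given $(W,\zeta)$. Each cross term therefore has expectation $\mathbb E\langle g_i,g_{i'}\rangle=0$. Each informative client in $Z$ contributes $k$.

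For a standard Gaussian vector $g$ and an event $A$,

$$\|\mathbb E[g\mid A]\|^2\le2\ln(1/\Pr A).$$

Indeed, Jensen's inequality gives $e^{\langle u,\mathbb E[g\mid A]\rangle}\le e^{\|u\|^2/2}/\Pr A$, and we take $u=\mathbb E[g\mid A]$. Apply this to $(g_i)_{i\notin Z}$, conditionally on $(a_Z,\zeta)$. The clients outside $Z$ then contribute at most twice the entropy of $\Pi$, which is at most $2Nwb$. Hence

$$I(v;W)\le\mu^2\big(kn_Z/2+Nwb\big).\tag{7}$$

*Step 2: a client's own data adds little.* For arbitrary values of $v$ and $W$, let

$$p(v,W)=\sum_i\Pr_{a\sim\mathcal N(\mu v,I_k/k)}\big(\text{a query of client }i\text{ computed from }(W,a)\text{ hits link }2s\big).$$

Here client $i$ is run on data $a$ and receives the server messages determined by $W$. Clients in $Z$ ignore $a$.

For every fixed $W$, Lemma 6 shows that the mean of $p(v,W)$ under the prior of $v$ is at most $2NKwe^{-k/2048}\le e^{-k/4096}$. Put $\eta=e^{-k/8192}$. By Markov's inequality, the set $E(W)=\{v:p(v,W)>\eta\}$ has prior measure at most $\eta$. The data processing inequality gives

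$$\Pr\big(v\in E(W)\big)\le\frac{I(v;W)+\ln2}{\ln(1/\eta)}.$$

If $v\notin E(W)$, then $p(v,W)<1$, so no client in $Z$ hits. For $i\notin Z$, fix $v$ and the data of all other clients. As $a_i$ varies, $W$ takes at most $2^{wb}$ values, because it is determined by the headers of client $i$. For each such value with $v\notin E(W)$, the probability over $a_i$ of a hit is at most $\eta$. The probability that there is a hit and $v\notin E(W)$ is therefore at most $N2^{wb}\eta$.

Now average over the conditioning, and use (6) and (7). The probability of a hit is at most

$$8192\Big(\frac32c_0+\frac{\ln2}k\Big)+N2^{wb}e^{-k/8192}\le0.1$$

when $c_0$ is small enough. ∎

# D. Proof of Theorem 3

Let $w_0=C\ln(dN)/\delta$ and $\kappa=3\lceil\log_2d\rceil$.

For $w\le w_0$, Lemma 8 delivers every client's sketch exactly, and each sketch has at least $c\alpha^2d$ bits. The sketches are independent. By (2),

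$$w\,\mathbb E\|\hat z-\bar z\|\le\frac{Cw}{\min\{1,\delta w\}\sqrt N}\le\frac{C\ln(dN)}{\delta\sqrt N}.$$

For $w>w_0$, put $w_1=\lceil1/\delta\rceil$. The $\lfloor w/w_1\rfloor$ runs of Algorithm 3 with window $w_1$ take at most $\kappa w$ rounds and deliver at least $c\delta wd$ bits. Rounding each coordinate of $z_i$ to $\lfloor c\delta w\rfloor$ bits gives

$$w\|\hat z-\bar z\|\le2w\sqrt d\,2^{-c\delta w}\le\frac1{\delta\sqrt N},$$

provided the constant in $w_0$ is large enough.

We thus have a $(\kappa,\Psi)$-averaging scheme with $\Psi=1+C\ln(dN)/(\delta\sqrt N)$, and Lemma 3 gives the rate. Every message is decoded exactly and on a fixed schedule, so the iterates do not depend on the compressors.

One pass of the loop in Algorithm 3 needs $B|\mathbb F|$ inner products in dimension $D$, which cost $\mathcal O(d^3)$ operations. Polynomial evaluation and interpolation also take polynomial time.

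A table is needed only if $\alpha\ge4/d$, so at most $m+1$ tables are used. By Lemma 1, each random table fails with probability at most $e^{-D}\le d^{-3}$. The total failure probability is at most $1/d$. ∎

### D.1. Proof of Technical Lemmas

**Lemma 8.** *Under Assumption 4, Algorithm 3 delivers its message without error in at most $3mw$ rounds. The message has at least $c\alpha^2d$ bits.*

*Proof.* On input $\pm e_1$, the error has norm less than $1$. The sign of the first coordinate is therefore preserved, and the last $2m$ bits arrive intact.

Consider one pass of the loop, and let $c_*$ be the result of the push. By induction, the residual stays in the unit ball, and its final squared norm is at most $\max\{(1-\delta)^w,1/4\}\le1-\alpha$.

Let $A$ be the set of blocks $j$ for which $(j,a_j)$ is listed. By (4) and Cauchy–Schwarz,

$$0<\sqrt{\alpha B}\,\|c_*\|\le\sum_j\langle\phi_{a_j},c_j\rangle\le\sum_{j\in A}\|c_j\|+\frac{\sqrt\alpha}2\sum_j\|c_j\|\le\Big(\sqrt{|A|}+\frac{\sqrt{\alpha B}}2\Big)\|c_*\|.$$

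Hence $|A|\ge\alpha B/4\ge r$, and the client can choose its $r$ pairs.

A block with $s$ listed pairs would contradict Lemma 1, because $s\alpha/4>36$. The list therefore has at most $Bs\le d\le2^m$ entries, and each position fits in $m$ bits. The new message identifies the values at $r$ distinct points of a polynomial of degree less than $r$. It therefore determines the old message.

There are at most $m$ passes, so the number of rounds is at most $mw+2m\le3mw$.

Finally, $D\le Cm/\alpha$. The initial value of $r$ satisfies $B<8r/\alpha$, so

$$d<(B+1)D\le\frac{9rD}\alpha\le\frac{Crm}{\alpha^2}.$$

The message has $2mr\ge c\alpha^2d$ bits. ∎
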